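\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\val}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\MRS}{MRS}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\mass}{mass}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Recovering Arrow--Debreu: Approximately Walrasian Price Setting on Networks with Small Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a variant of Riane's Effective Trade Model in which sellers anticipate their buyers. Finitely many consumers send price--quantity offers from finite menus along links of limited capacity, and then buy without observing the rest of the market. Utilities are smooth and concave, money is always valued, large surpluses are worthless and large shortages are penalized. Income effects and complementarities are allowed. Suppose that the price menu is fine enough and that any two consumers share a small enough fraction of their partners. With one price vector per seller, every sequential equilibrium, pure or mixed, is then approximately Walrasian, provided total capacities are large and the network consists of boundedly many well-linked regions. With personal prices, every equilibrium is approximately efficient relative to the capacities, with no connectivity condition. The error bounds do not depend on the number of consumers. On the complete network, by contrast, some economies have equilibria that stay far from Walrasian however large the market is.
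\end{abstract}

\noindent\textbf{Keywords}: General equilibrium -- Effective trade -- Price formation -- Bertrand--Edgeworth competition -- Networks -- Intermediation.

\medskip
\noindent\textbf{JEL Classification}: C72 -- D41 -- D43 -- D51 -- D85

\section{Introduction}

In the model of Arrow and Debreu \cite{AD}, everyone responds to prices and nobody sets them. Arrow \cite{Arrow} pointed out this gap soon afterwards. To close it, one needs an economy in which traders name their own prices, deal with particular partners, and nevertheless reach a competitive allocation.

The Effective Trade Model of Riane \cite{Riane} has the first two features. Each seller chooses a price vector, exchange follows a network with capacities, and a transaction is the smaller of two bilateral proposals. Its conclusions on welfare are negative: autarky is always an equilibrium, and in the basic model selling prices are driven to their upper bound. Both conclusions arise because a seller treats the proposals of his buyers as fixed, so that a better offer can never win an order. Riane leaves open how prices form once sellers take the response of buyers into account.

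Anticipation raises a difficulty specific to general equilibrium. A buyer is also a seller, so his demand depends on the sales he expects. An unexpected offer may make him pessimistic about these sales, and if his customers have seen the same offer, the pessimism may be justified. A price cut can then lose every customer, however small the seller is. We show that the topology of the network can rule this out.

The strategic foundations of competition have a long history. Dubey \cite{Dubey} obtains competitive outcomes at the active equilibria of a game in which orders are cleared centrally. Gale \cite{Gale} obtains them from pairwise bargaining, with a continuum of traders and an unbounded horizon. Allen and Hellwig \cite{AH} prove that mixed Bertrand--Edgeworth equilibria become competitive in a single large market. K.~Roberts \cite{KRoberts} and Green \cite{Green} show that limit theorems depend on a continuous response of the market to individual actions, and the general equilibrium theorem of Funk \cite{Funk} concerns regular sequences of approximate Bertrand equilibria. J.~Roberts \cite{JRoberts} constructs Keynesian equilibria with freely chosen prices. Segal and Whinston \cite{SW} derive predictions that do not depend on beliefs when a single principal makes private offers. On networks, Kakade, Kearns and Ortiz \cite{KKO} and Andrade et al.\ \cite{Andrade} assume price taking. Blume et al.\ \cite{Blume} prove efficiency when intermediaries set prices between buyers and sellers of single units. Nava \cite{Nava} characterizes approximate efficiency in large networks under quantity competition. Finster et al.\ \cite{Finster} relate pure equilibria with small bid--ask spreads to competitive equilibria, for indivisible trades and quasilinear utility.

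Our setting differs from these by combining a finite population, one round of private offers, several divisible goods, resale and income effects. Our conclusions cover all sequential equilibria, whatever the beliefs held after a deviation. Continuity of the market response is not assumed. It is derived from one statistic of the network, its \emph{overlap} $\gamma$, which measures the largest share of partners that two consumers have in common.

We assume smooth concave utilities, a money that is always valued, and fixed marginal values for very large surpluses and shortages. Each consumer has at most $d$ partners, each link has capacity $B/d$, and prices come from a finite menu of mesh $\delta$. An equilibrium always exists, and we prove three main results.
\begin{itemize}
\item Let each seller charge the same prices to all his buyers, as in \cite{Riane}. Let the network consist of $m$ well-linked regions, with $\gamma\le B^{-11}$ and $\delta\le B^{-5}$. Then every equilibrium is Walrasian up to an average error of order $B^{-3^{-m}}$, even when goods must pass through several middlemen (Theorem \ref{thm:main}).
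\item If sellers may charge personal prices, then on any network every equilibrium is efficient relative to the capacities, up to an error that vanishes with $\gamma$ and $\delta$ for fixed $B$. It is approximately Walrasian if every cut has enough capacity (Theorem \ref{thm:personal}).
\item If linked consumers share a fixed fraction of their partners in each of two classes, then both conclusions fail for some economy and suitable menus. The complete network is an example (Theorem \ref{thm:dense}).
\end{itemize}

The paper has three parts:
\begin{enumerate}
\item Sections \ref{sec:model} and \ref{sec:sens} define the game and show that, under small overlap, no seller can move the reservation prices of his buyers by much.
\item Section \ref{sec:top} proves the two positive theorems and a converse.
\item Section \ref{sec:dense} treats dense markets and locates the threshold for random networks.
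\end{enumerate}

\section{The consumer problem with anticipation}\label{sec:model}

Consider $n$ consumers, $L$ goods, and money, which has index $0$. Consumer $i$ maximizes the expectation of $u^i(z)$, where $z=(z_0,\dots,z_L)\in\R^{L+1}$ is his net trade. We write $e_0,\dots,e_L$ for the unit vectors, $x^\pm=\max(\pm x,0)$, and
\[
\val{p}{z}=z_0+\sum_{k=1}^Lp_kz_k,\qquad \MRS^i_k(z)=\frac{\partial_ku^i(z)}{\partial_0u^i(z)}.
\]
Throughout, the following assumptions hold with constants $b,c,R\ge1$ common to all consumers:
\begin{enumerate}
\item[\emph{a}] \textbf{Smooth concavity:} $u^i$ is concave and its gradient is $b$-Lipschitz.
\item[\emph{b}] \textbf{Valued money:} $1\le\partial_0u^i\le b$ and $0\le\MRS^i_k\le c$.
\item[\emph{c}] \textbf{Bounded needs:} $\MRS^i_k(z)=0$ if $z_k\ge R$, and $\MRS^i_k(z)=c$ if $z_k\le-R$.
\end{enumerate}

\begin{remark}
A consumer will buy before he knows his sales, so overdrafts and shortages must be given a utility. Assumptions \emph{a}--\emph{c} replace the bounded consumption sets of \cite{Riane} by penalties. Let $w$ be any continuous concave utility on a compact convex set $Y$ of net trades, and put
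\[
u(z)=\max_{y\in Y}\Big\{w(y)+\psi\Big(z_0-y_0-\sum_{k=1}^L\phi(y_k-z_k)\Big)\Big\}.
\]
Here the shortage cost $\phi$ is convex, with $\phi=0$ on $(-\infty,0]$ and $\phi'=c$ on $[1,\infty)$. The value $\psi$ of the remaining balance is concave, with $\psi'\ge1$ bounded. Both have Lipschitz derivatives. By Theorem \ref{app:conv}, $u$ satisfies \emph{a}--\emph{c} for suitable $b$ and $R$. No substitutability, normality or uniqueness of equilibrium is involved.
\end{remark}

Consumers are the vertices of a simple undirected graph with at least one link and with degrees at most $d$. Let $N(i)$ be the set of partners of $i$, and $N[i]=N(i)\cup\{i\}$. A link carries at most $B/d$ units of each good in each direction, where $B\ge1$.

Prices belong to a finite menu $\mathcal P\subset[0,c]$ of \textbf{mesh} $\delta\in(0,1]$, meaning that $\mathcal P$ meets $[t-\delta,t]$ for every $t\in[0,c]$. Offered quantities belong to a finite menu $\mathcal Q\subset[0,B/d]$ containing $0$ and $B/d$. The game has two stages.
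\begin{enumerate}
\item Simultaneously, each $i$ sends each $j\in N(i)$ an \textbf{offer} $o_{ij}=(p_{ij},x_{ij})\in\mathcal P^L\times\mathcal Q^L$. His list of offers is his action $a^i$. Under \textbf{seller prices}, $p_{ij}$ must be the same for all $j$. Under \textbf{personal prices}, it may depend on $j$.
\item Each $j$ observes only $I_j=(a^j,(o_{ij})_{i\in N(j)})$, and all consumers simultaneously state their demands. The effective transaction is the minimum of offer and demand. Equivalently, $j$ chooses $q_{ij}\in\R^L$ with $0\le q_{ij}\le x_{ij}$ and pays $p_{ij}\cdot q_{ij}$.
\end{enumerate}
The net trade of $j$ is $z^j=y^j+Z^j$, where his purchases and his sales are
\[
y^j=\sum_{i\in N(j)}(-p_{ij}\cdot q_{ij},\,q_{ij}),\qquad Z^j=\sum_{h\in N(j)}(p_{jh}\cdot q_{jh},\,-q_{jh}).
\]
Resale is allowed, and $\sum_jz^j=0$ at every outcome.

\begin{definition}\textbf{Offer equilibrium}\label{def:eq}\\
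Consider independent mixed actions $\sigma^i$, purchase strategies that may use private randomization, and beliefs $\mu_{ij}(\cdot\mid o)$ over the actions of $i$ that send the offer $o$ to $j$. Beliefs follow Bayes' rule whenever $o$ has positive probability. At $I_j$, consumer $j$ regards the actions of the others as independent, with law $\mu_{ij}(\cdot\mid o_{ij})$ for a partner $i$ and $\sigma^h$ for any other $h$. These data form an \textbf{offer equilibrium} if:
\begin{enumerate}
\item at every information set, reached or not, every purchase chosen is optimal;
\item every action in the support of $\sigma^i$ is optimal.
\end{enumerate}
We denote by $U^i$ the equilibrium expected utility of $i$.
\end{definition}

Every limit of Bayesian beliefs under fully mixed actions has this form. The definition therefore includes all sequential equilibria in the sense of Kreps and Wilson \cite{KW}.

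\begin{proposition}\textbf{Existence}\label{prop:exist}
\begin{enumerate}
\item Fix mixed actions and beliefs, and at each information set a non-empty compact convex subset of the available purchases. Then some pure purchase strategies are optimal within these subsets at all information sets.
\item Under either price regime, an offer equilibrium exists.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Treat each of the finitely many information sets as a player. Its payoff is continuous. It is also concave in its own choice, because sales are decided by other players. Theorem \ref{app:nash} applies.

2. Add, for each $i$, a player who receives the expected utility of $i$ and chooses $\sigma^i$ with all probabilities at least $t$, for a small $t>0$. Compute beliefs by Bayes' rule. Theorem \ref{app:nash} applies again. Let $t\to0$ along a sequence on which mixed actions, purchases and beliefs converge. Optimality of purchases passes to the limit. An action with positive limit probability eventually has probability above $t$, so it is optimal along the sequence and in the limit.
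\end{proof}

We measure the distance to competition in the manner of Anderson \cite{Anderson}.

\begin{definition}\textbf{Walrasian gap}\\
For $p\in[0,c]^L$, let $v^i(p)=\sup\{u^i(z)\mid\val pz\le0\}$. The \textbf{Walrasian gap} of an equilibrium at $p$ is
\[
\Gamma(p)=\frac1n\sum_{i=1}^n\E\Big[\,|\val p{z^i}|+|v^i(p)-u^i(z^i)|\,\Big].
\]
\end{definition}

Since markets always clear, $\Gamma(p)=0$ exactly when the realized allocation is almost surely Walrasian at $p$.

\begin{proposition}\textbf{A bound on competitive utility}\label{prop:trunc}\\
For every $p\in[0,c]^L$ and every $z$, with $\rho=\MRS^i(z)$,
\[
v^i(p)\le u^i(z)+b\,\val\rho z^-+bR\,|\rho-p|_1 .
\]
\end{proposition}

\begin{proof}
Let $\val py\le0$. For each good, discard the part of $y_k$ above $R$, and buy back at the price $c$ any shortage below $-R$. By \emph{c}, utility is unchanged. The value at $p$ does not increase, since $0\le p_k\le c$. We may thus suppose that $|y_k|\le R$ for $k\ge1$, so that $\val\rho y\le R|\rho-p|_1$. Concavity gives $u^i(y)\le u^i(z)+\partial_0u^i(z)\val\rho{y-z}$, and the bound follows.
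\end{proof}

\section{Reservation prices and sensitivity analysis}\label{sec:sens}

\begin{definition}\textbf{Overlap}\\
The \textbf{overlap} of the network is $\displaystyle\gamma=\frac1d\max_{i\ne h}|N(i)\cap N[h]|$.
\end{definition}

We always have $\gamma\ge1/d$, with equality if there is no cycle of length three or four. The complete network, with $d=n-1$, has $\gamma=1$. Put
\[
\eta=B\big(\delta+\sqrt{B\gamma}\big).
\]
In this section we assume $\eta\le1$ and fix an offer equilibrium under either regime. The letter $C$ denotes constants that depend only on $L,b,c,R$ and may change from line to line.

At an information set $I$ of consumer $j$, let $K_I$ be the compact convex set of available purchases $y^j$. Let $F_I(y)=\E_I\,u^j(y+Z^j)$, where the expectation uses his beliefs. The function $F_I$ is concave, with $b$-Lipschitz gradient.

\begin{proposition}\textbf{Stability of reservation prices}\label{prop:stab}\\
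All maximizers of $F_I$ on $K_I$ have the same gradient $g(I)$. Define the reservation prices $r_k(I)=g_k(I)/g_0(I)\in[0,c]$.
\begin{enumerate}
\item At $I$, an offer of good $k$ is accepted in full if its price is below $r_k(I)$, and refused if its price is above $r_k(I)$.
\item If $I$ and $I'$ differ only in the offer of one partner, then $|r_k(I)-r_k(I')|\le\tau$ for all $k$, where $\tau=C\sqrt{B\gamma}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $y$ be a maximizer. The first-order condition and Theorem \ref{app:smooth} give
\begin{equation}\label{eq:coco}
|\nabla F_I(\tilde y)-\nabla F_I(y)|^2\le2b\,\big(F_I(y)-F_I(\tilde y)\big)\qquad\text{for all }\tilde y\in K_I .
\end{equation}
Hence $g(I)$ is well defined. Part 1 is the first-order condition for a single transaction.

For part 2, let $i$ be the partner whose offer differs. The beliefs at $I$ and $I'$ differ only in the law of $a^i$. Couple them so that all other actions and all private randomizations coincide. The purchase of a partner $h$ from $j$ can then differ only if $h\in N(j)\cap N[i]$, and there are at most $\gamma d$ such partners. The two values of $Z^j$ therefore differ by at most $CB\gamma$. So $|F_I-F_{I'}|$ and $|\nabla F_I-\nabla F_{I'}|$ are at most $CB\gamma$ everywhere.

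Deleting the purchase from $i$ sends any point of $K_I$ or $K_{I'}$ into $K_I\cap K_{I'}$, and moves it by at most $CB/d\le CB\gamma$. It follows that the two maximal values differ by at most $CB\gamma$. Let $\tilde y$ be obtained by this deletion from a maximizer at $I'$. Then
\[
F_I(y)-F_I(\tilde y)\le CB\gamma,\qquad|\nabla F_I(\tilde y)-g(I')|\le CB\gamma .
\]
By \eqref{eq:coco} and $B\gamma\le1$, we get $|g(I)-g(I')|\le C\sqrt{B\gamma}$. Assumption \emph{b} transfers this bound to $r$.
\end{proof}

Part 2 will be used as follows. Draw $I_j$ from equilibrium play, and replace the offer of $i$ by any fixed offer. The result has the law of the information of $j$ when $i$ sends that offer. In this coupling, $j$ takes all that $i$ offers of good $k$ if the price is below $r_k(I_j)-\tau$, and none of it if the price is above $r_k(I_j)+\tau$.

The next estimate is the variance bound for read-$k$ families of functions; see \cite{GLSS}.

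\begin{proposition}\textbf{Predictability of sales}\label{prop:var}\\
Suppose that the others follow the equilibrium, and that the offers of $i$ are fixed or, under personal prices, drawn independently across links. Then $\E|Z^i-\E Z^i|\le CB\sqrt\gamma\le C\eta$.
\end{proposition}

\begin{proof}
For $h\ne i$, let $\xi_h$ collect the action of $h$, his private randomization, and the offer he receives from $i$, if any. These variables are independent. A coordinate of $Z^i$ is a sum $\sum_{j\in N(i)}Y_j$, where $|Y_j|\le CB/d$ and $Y_j$ depends only on the $\xi_h$ with $h\in N[j]$.

Reveal the $\xi_h$ in a fixed order, and let $Y_{jh}$ be the martingale increment of $Y_j$ when $\xi_h$ is revealed. It vanishes unless $j\in N[h]$. Orthogonality of increments and the Cauchy--Schwarz inequality give
\[
\Var\sum_jY_j=\sum_{h\ne i}\E\Big(\sum_{j\in N(i)\cap N[h]}Y_{jh}\Big)^2\le\gamma d\sum_j\Var Y_j\le CB^2\gamma. \qedhere
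\]
\end{proof}

A \textbf{mean sale} of $i$ is the value of $\E Z^i$ for some offers as in Proposition \ref{prop:var}. A \textbf{mean purchase} of $i$ is the value of $\E y^i$ under some purchase rule, possibly randomized, when the others follow the equilibrium. Mean purchases form a convex set containing $0$.

\begin{proposition}\textbf{Reduction to mean plans}\label{prop:mean}
\begin{enumerate}
\item For every mean purchase $\bar y$ and every mean sale $\bar Z$ of $i$, we have $u^i(\bar y+\bar Z)\le U^i+C\eta$.
\item Let $a$ be in the support of $\sigma^i$, let $\bar z=\E[z^i\mid a]$ and $\rho=\MRS^i(\bar z)$. Then
\begin{equation}\label{eq:mean}
U^i\le u^i(\bar z)\le U^i+C\eta,\qquad\E\big[\,|r(I_i)-\rho|\ \big|\ a\big]\le C\sqrt\eta .
\end{equation}
\item Under personal prices, \eqref{eq:mean} also holds without conditioning on $a$, with $\bar z=\E z^i$.
\end{enumerate}
\end{proposition}

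\begin{proof}
1. Take a rule with mean $\bar y$, and replace the quantity bought from each $h$ by its conditional expectation given $o_{hi}$ alone. The new purchase $y^\circ$ is feasible and has mean $\bar y$. It is a sum of at most $d$ independent terms of size $CB/d$, so
\begin{equation}\label{eq:yo}
\E|y^\circ-\bar y|\le CB/\sqrt d\le C\eta .
\end{equation}
Consumer $i$ can send the offers that define $\bar Z$ and then buy $y^\circ$. By \eqref{eq:yo} and Proposition \ref{prop:var}, this yields at least $u^i(\bar y+\bar Z)-C\eta$. His beliefs about the others remain correct after his own deviation, so Definition \ref{def:eq} bounds this payoff by $U^i$.

2. We have $U^i=\E[u^i(z^i)\mid a]$. The bounds on $u^i(\bar z)$ follow from Jensen's inequality and part 1. Theorem \ref{app:smooth} then gives
\[
\E\big[\,|\nabla u^i(z^i)-\nabla u^i(\bar z)|^2\ \big|\ a\big]\le2b\,\big(u^i(\bar z)-U^i\big)\le C\eta .
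\]
Since $g(I_i)=\E[\nabla u^i(z^i)\mid I_i]$ on the equilibrium path, the last inequality of \eqref{eq:mean} follows.

3. The purchase of $j$ depends on $a^i$ only through $o_{ij}$. Drawing the offers of $i$ independently, with their equilibrium marginals, therefore leaves $\E Z^i$ unchanged. Thus $\E Z^i$ is a mean sale, and the proof of part 2 applies.
\end{proof}

\begin{proposition}\textbf{Competitive payoffs suffice}\label{prop:gap}\\
For every $p\in[0,c]^L$, $\displaystyle\ \Gamma(p)\le\frac Cn\sum_i\big(v^i(p)-U^i\big)^++C\eta$.
\end{proposition}

\begin{proof}
Condition on an action $a$ in the support of $\sigma^i$. Let $\bar y$ and $\bar Z$ be the conditional means of $y^i$ and $Z^i$, and take $y^\circ$ as in \eqref{eq:yo}. Optimality gives $F_{I_i}(y^i)\ge F_{I_i}(y^\circ)$. Since $u^i$ is Lipschitz,
\[
u^i(z^i)\ge u^i(\bar y+\bar Z)-C\Big(|Z^i-\bar Z|+\E\big[|Z^i-\bar Z|\ \big|\ I_i\big]+|y^\circ-\bar y|\Big).
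\]
Hence $\E\big(U^i-u^i(z^i)\big)^+\le C\eta$.

Put $x^i=\val p{z^i}$. The trade $z^i-x^ie_0$ is affordable at $p$, so $v^i(p)\ge u^i(z^i)+(x^i)^--b(x^i)^+$. This gives
\[
(x^i)^-\le\big(v^i(p)-u^i(z^i)\big)^+,\qquad\big(u^i(z^i)-v^i(p)\big)^+\le b\,(x^i)^+ .
\]
Moreover $\sum_i(x^i)^+=\sum_i(x^i)^-$, because $\sum_iz^i=0$. Therefore $n\Gamma(p)\le(3+b)\sum_i\E(v^i(p)-u^i(z^i))^+$, which proves the claim.
\end{proof}

\section{Market topology}\label{sec:top}

\subsection{Seller prices}

Let $e(A,A')$ be the number of ordered linked pairs in $A\times A'$.

\begin{definition}\textbf{Linked regions}\\
Let $\theta\in(0,1]$ and $\lambda\ge0$. The network consists of $m$ \textbf{$(\theta,\lambda)$-linked regions} if its vertices are partitioned into $m$ sets of size at least $\theta n$, and there is a connected graph on these sets such that, for adjacent regions $W$ and $W'$,
\begin{equation}\label{eq:mix}
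\frac{e(A,A')}{nd}\ge\theta\,\frac{|A|\,|A'|}{n^2}-\lambda\qquad\text{for all }A\subseteq W,\ A'\subseteq W'.
\end{equation}
When $m=1$, the single region is adjacent to itself.
\end{definition}

The regions may form a path, with producers at one end and final buyers at the other. Goods must then be resold in every intermediate region. In this subsection, constants may also depend on $\theta$, and hence on $m\le1/\theta$.

\begin{theorem}\textbf{Every equilibrium is approximately Walrasian}\label{thm:main}\\
Assume a--c and seller prices. Suppose that the network consists of $m$ $(\theta,\lambda)$-linked regions, and that
\[
\gamma\le B^{-11},\qquad\delta\le B^{-5},\qquad\lambda\le B^{-1}.
\]
Then, for every offer equilibrium, there is a price vector $p^\star\in[0,c]^L$ such that
\[
\Gamma(p^\star)\le C\,B^{-3^{-m}},
\]
where $C$ depends only on $L,b,c,R,\theta$.
\end{theorem}

The main obstacle is that a seller who wants new customers must lower his price for the old ones too. He may prefer to serve a few eager buyers, or to keep a profitable resale business. We bound the total income available from these two sources, and then show that the highest prevailing reservation price spreads from region to region.

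Since $\Gamma\le CB$ always holds, we may assume that $B$ exceeds any given constant. The hypotheses give $\eta\le2B^{-4}\le1$ and $B\sqrt\eta\le2/B$.

Fix a good $k$ and drop its index. To a consumer $i$ and an action $a$ in the support of $\sigma^i$, attach the posted price $\pi$ of the good, and three conditional means given $a$: the quantity $s$ sold, the quantity $Q$ bought, and the expenditure $X$ on the good. Let $\bar z=\E[z^i\mid a]$ and $\rho=\MRS^i_k(\bar z)$, so that $\bar z_k=Q-s$. The demand curve facing $i$ is
\[
D^i(t)=\frac Bd\sum_{j\in N(i)}\PP\big(r(I_j)\ge t\big).
\]

\begin{proposition}\textbf{The seller's inequality}\label{prop:seller}\\
We have $s\le D^i((\pi-\tau)^+)$. Moreover, let $t\in[0,c]$, $0\le s'\le D^i(t)$ and $\varphi\in[0,1]$, and put $h=s'-s+(1-\varphi)Q$. Then
\begin{equation}\label{eq:seller}
ts'-\pi s+(1-\varphi)X-\rho h\le C(h^2+\eta).
\end{equation}
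\end{proposition}

\begin{proof}
The first claim follows from the coupling described after Proposition \ref{prop:stab}.

Set the target $(t_k,s'_k)=(t,s')$ for good $k$, and $(t_l,s'_l)=((\pi_l-\tau)^+,s_l)$ for every other good $l$. Thus $s'_l\le D^i_l(t_l)$ for all $l$. We construct an action that nearly meets these targets. If $t_l<\tau+\delta$, offer none of good $l$. Otherwise, post a price in $[t_l-\tau-2\delta,\,t_l-\tau-\delta]$. Go through the partners one at a time, and offer $B/d$ units of good $l$ as long as the expected sales of $l$ to earlier partners are below $s'_l$. This is well defined, since a partner's purchase depends on the action only through his own offer.

A partner $j$ who is offered good $l$ takes all of it with probability at least $\PP(r_l(I_j)\ge t_l)$. Expected sales therefore end in $[s'_l,s'_l+B/d]$. In both cases, each coordinate of the mean sale is at least the corresponding coordinate of $(\sum_lt_ls'_l,-s'_1,\dots,-s'_L)$, less $C\eta$.

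Combine this mean sale with the purchases made after $a$, those of good $k$ being multiplied by $\varphi$. Write $\Delta=ts'-\pi s+(1-\varphi)X$. Since $u^i$ is monotone and Lipschitz, Proposition \ref{prop:mean} gives
\[
u^i(\bar z+\Delta e_0-he_k)\le u^i(\bar z)+C\eta .
\]
If $\Delta<\rho h$, there is nothing to prove. Otherwise, by \emph{b} and Theorem \ref{app:smooth}, the left-hand side is at least
\[
u^i(\bar z+\rho he_0-he_k)+\Delta-\rho h\ \ge\ u^i(\bar z)-Ch^2+\Delta-\rho h. \qedhere
\]
\end{proof}

Draw a consumer $i$ uniformly, and independently draw the equilibrium play. We write $\Av$ and $\mass$ for the resulting expectation and probability, $\Av[\,\cdot\,;\mathcal A]$ for the expectation restricted to an event $\mathcal A$, and $r=r(I_i)$. Put
\[
\zeta=\frac{4m}\theta B^{-2/3},\qquad p^\star=\max\{t\mid\mass(r\ge t)\ge\zeta\},\qquad f(x)=(x-p^\star)^+ .
\]
We take $B$ large enough that $\zeta/m\le\theta/2$ and $B^{3^{-m}}\ge R$. Since $\mass(r>p^\star)\le\zeta$, \eqref{eq:mean} gives
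\begin{equation}\label{eq:upper}
\Av f(\rho)\le c\zeta+C\sqrt\eta\le CB^{-2/3}.
\end{equation}
Finally, define the \textbf{rent} earned on the good by $\Pi=(\pi-\rho)s+(\rho Q-X)$.

\begin{proposition}\textbf{Rents and premia}\label{prop:rent}
\begin{enumerate}
\item $(\rho-\pi)^+s\le C/B$ and $X\le\rho Q+C/B$. In particular, $\Pi\ge-C/B$.
\item $\Av\Pi\le cR$.
\item $\Av[f(\pi)s\,;\rho\le p^\star]\le CB^{-2/3}$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Apply \eqref{eq:seller} with $t=(\pi-\tau)^+$, $\varphi=1$ and $s'=s(1-\sqrt\eta/B)$. Then $|h|\le\sqrt\eta$, and we obtain $(\rho-\pi)s\sqrt\eta/B\le C\eta$. This is the first bound. Next, every unit is bought at a price at most $r(I_i)$, and at most $B$ units are bought. By \eqref{eq:mean}, $X\le\rho Q+CB\sqrt\eta$.

2. Receipts equal expenditures in the aggregate, so $\Av\Pi=\Av[\rho(Q-s)]$. By \emph{c}, $\rho=0$ whenever $Q-s\ge R$.

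3. Weight each unit traded by $f$ of its price, and count it once for its seller and once for its buyer. As in part 1, this gives $\Av[f(\pi)s]\le\Av[f(\rho)Q]+C/B$. Since $f(\rho)=0$ whenever $Q-s\ge R$,
\[
\Av\big[(f(\pi)-f(\rho))s\big]\le\Av\big[f(\rho)(Q-s)\big]+C/B\le R\Av f(\rho)+C/B .
\]
By part 1, the integrand on the left is everywhere at least $-C/B$. It equals $f(\pi)s$ when $\rho\le p^\star$. The claim follows from \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\Delta_\ell=B^{-3^{-\ell}}$, so that $\Delta_\ell=\Delta_{\ell+1}^3$. Say that a region $W$ is \emph{reached at step $\ell$} if
\[
\mass\big(i\in W,\ r\ge p^\star-C_\ell\Delta_\ell\big)\ge\zeta/m,
\]
where $C_0=0$ and the other constants are chosen inductively. By the definition of $p^\star$, some region is reached at step $0$. Let $W'$ be reached at step $\ell<m$, and let $W$ be adjacent to $W'$. We claim that
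\begin{equation}\label{eq:step}
\Av\big[(p^\star-\rho)^+\,;i\in W\big]\le C\Delta_{\ell+1}.
\end{equation}

\emph{Most sellers in $W$ face a large demand.} Put $t=(p^\star-C_\ell\Delta_\ell)^+$ and $A=\{i\in W\mid D^i(t)<2B^{1/3}\}$. Apply \eqref{eq:mix} to $A$ and $\{j\in W'\mid\PP(r(I_j)\ge t)>x\}$, and integrate over $x\in[0,1]$. This gives
\[
2B^{-2/3}\frac{|A|}n\ \ge\ \frac1{nB}\sum_{i\in A}D^i(t)\ \ge\ \theta\,\frac{|A|}n\,\frac\zeta m-\lambda\ =\ 4B^{-2/3}\frac{|A|}n-\lambda .
\]
Hence $|A|/n\le B^{-1/3}\le\Delta_{\ell+1}$.

Now let $K=1/\Delta_{\ell+1}$, so that $R\le K\le B^{1/3}$. Consider $i\in W\setminus A$ and an action with $\rho<t$. We have $D^i(t)\ge K+1$, and there are two cases.

\emph{Case 1: $s\le K$.} The seller can move to the price $t$ and sell a little more. Apply \eqref{eq:seller} with $\varphi=1$ and $s'=s+h$, where $0\le h\le1$:
\[
(t-\rho)h\le C(h^2+\eta)+(\pi-t)s\le C(h^2+\eta)+f(\pi)s+C_\ell\Delta_\ell K .
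\]
Take $h$ equal to a small constant multiple of $t-\rho$. Since $\Delta_\ell K=\Delta_{\ell+1}^2$, we obtain
\[
(t-\rho)^2\le C\big(f(\pi)s+\Delta_{\ell+1}^2\big).
\]
Here $\rho\le p^\star$, and $B^{-2/3}\le\Delta_{\ell+1}^2$. By part 3 of Proposition \ref{prop:rent} and the Cauchy--Schwarz inequality, this case contributes at most $C\Delta_{\ell+1}$ to $\Av(t-\rho)^+$.

\emph{Case 2: $s>K$.} The seller can cut his purchases and sales equally, and sell $K$ units at the price $t$. Since $\rho<c$, assumption \emph{c} gives $Q-s>-R$, so $Q'=Q-s+K$ lies in $(0,Q)$. Apply \eqref{eq:seller} with $s'=K$ and $\varphi=Q'/Q$, for which $h=0$. Using $\varphi X\le\rho Q'+C/B$, we get
\[
(t-\rho)K\le\Pi+C/B .
\]
By Proposition \ref{prop:rent}, after increasing $C$, the right-hand side is non-negative for all consumers and actions, and its average is bounded by a constant. This case contributes at most $C/K=C\Delta_{\ell+1}$.

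Adding the contribution of $A$ and the difference $p^\star-t\le C_\ell\Delta_\ell$ proves \eqref{eq:step}.

\emph{Propagation.} By \eqref{eq:mean}, inequality \eqref{eq:step} also holds with $r$ in place of $\rho$. For $C_{\ell+1}$ large enough, Markov's inequality gives $\mass(i\in W,\ r<p^\star-C_{\ell+1}\Delta_{\ell+1})\le\theta/2$. Since $|W|\ge\theta n$, the region $W$ is reached at step $\ell+1$. Every region, including the initial one, is the end of a walk of length between $1$ and $m$ from the initial region. Summing \eqref{eq:step} over the regions and using \eqref{eq:upper}, we conclude that
\[
\Av|\rho-p^\star|\le C\Delta_m .
\]

\emph{Conclusion.} Carry out this argument for every good, and let $\rho$ and $p^\star$ now denote the resulting vectors. By Proposition \ref{prop:rent}, $\val\rho{\bar z}=\sum_k\Pi_k\ge-C/B$. Proposition \ref{prop:trunc} and \eqref{eq:mean} then give, for every consumer and every action in his support,
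\[
v^i(p^\star)-U^i\le C\big(|\rho-p^\star|_1+1/B\big).
\]
Average this inequality and apply Proposition \ref{prop:gap}.
\end{proof}

\begin{remark}
Take a $d$-regular network with no cycle of length three or four, whose adjacency eigenvalues other than the largest are at most $2\sqrt d$ in absolute value. The expander mixing lemma gives $m=\theta=1$ and $\lambda=2/\sqrt d$. For large $d$, with $B=d^{1/11}$ and $\delta\le B^{-5}$, the gap is at most $Cd^{-1/33}$ whatever the value of $n$. The number of partners needed for a given accuracy thus does not grow with the population.
\end{remark}

\subsection{Personal prices}

When a seller can treat each link separately, no connectivity is needed for efficiency. The benchmark becomes a spatial price equilibrium in the sense of Samuelson \cite{Samuelson}. Given local prices $\rho^1,\dots,\rho^n$, a price taker at $i$ would ship at full capacity wherever a good is dearer, and would earn
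\[
T^i=\frac Bd\sum_{j\in N(i)}\sum_{k=1}^L(\rho^j_k-\rho^i_k)^+ .
\]
Call an allocation \textbf{feasible on the network} if it results from flows of goods within the capacities and from any money transfers with sum zero.

\begin{theorem}\textbf{An approximate first welfare theorem}\label{thm:personal}\\
Assume a--c, personal prices and $\eta\le1$, and put $\varepsilon=B\eta^{1/4}$. On any network, every offer equilibrium has the following properties, where $\rho^i=\MRS^i(\E z^i)$ and $C$ depends only on $L,b,c,R$.
\begin{enumerate}
\item For every $i$, $U^i\ge\sup\{u^i(z)\mid\val{\rho^i}z\le T^i\}-C\varepsilon$. Moreover, $\frac1n\sum_i|\val{\rho^i}{\E z^i}-T^i|\le C\varepsilon$.
\item If $\hat z$ is feasible on the network and $u^i(\hat z^i)\ge U^i$ for all $i$, then $\frac1n\sum_i(u^i(\hat z^i)-U^i)\le C\varepsilon$.
\item If $\frac Bd\,e(A,A^c)\ge(R+1)|A|$ whenever $|A|\le n/2$, then $\Gamma(p^\star)\le C\varepsilon$ for some $p^\star\in[0,c]^L$.
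\end{enumerate}
\end{theorem}

\begin{proof}
Write $\bar z^i=\E z^i$. We first prove that
\begin{equation}\label{eq:income}
\val{\rho^i}{\bar z^i}\ge T^i-C\varepsilon\qquad\text{for every }i.
\end{equation}
Mean sales form a convex set, since offers can be randomized link by link. The sums of a mean purchase and a mean sale thus form a convex set of diameter at most $CB$, which contains $\bar z^i$. Let $z$ belong to this set, and apply part 1 of Proposition \ref{prop:mean} to $\bar z^i+t(z-\bar z^i)$ with $t=\sqrt\eta/B$. Theorem \ref{app:smooth} gives $t\,\nabla u^i(\bar z^i)\cdot(z-\bar z^i)\le C\eta$, hence
\begin{equation}\label{eq:foc}
\val{\rho^i}z\le\val{\rho^i}{\bar z^i}+CB\sqrt\eta .
\end{equation}

Put $\iota=\eta^{1/4}+\tau+2\delta$, and let $i$ buy nothing. Whenever $\rho^j_k-\rho^i_k\ge\iota$, let him offer $B/d$ units of good $k$ to $j$ at a price in $[\rho^j_k-\iota,\,\rho^j_k-\iota+\delta]$. He offers nothing else, so no sale is made below $\rho^i_k$. By Proposition \ref{prop:stab}, such an offer is accepted in full when $r_k(I_j)\ge\rho^j_k-\eta^{1/4}$. By part 3 of Proposition \ref{prop:mean} and Markov's inequality, this has probability at least $1-C\eta^{1/4}$. The resulting mean trade has value at least $T^i-C\varepsilon$ at the prices $\rho^i$, and \eqref{eq:foc} gives \eqref{eq:income}.

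By concavity, \eqref{eq:mean} and \eqref{eq:income}, every $z\in\R^{L+1}$ satisfies
\begin{equation}\label{eq:support}
\frac{u^i(z)-U^i}{\partial_0u^i(\bar z^i)}\le\val{\rho^i}z-T^i+C\varepsilon .
\end{equation}
If $\hat z$ is feasible on the network, with flows $\hat q$, then
\begin{equation}\label{eq:dual}
\sum_i\val{\rho^i}{\hat z^i}=\sum_i\sum_{j\in N(i)}(\rho^j-\rho^i)\cdot\hat q_{ij}\le\sum_iT^i .
\end{equation}

1. The first claim follows from \eqref{eq:support}. The second follows from \eqref{eq:income} and from \eqref{eq:dual} with $\hat z=\bar z$.

2. Sum \eqref{eq:support} at $z=\hat z^i$, and use \eqref{eq:dual} and $\partial_0u^i\le b$.

3. Let $p^\star_k$ be a median of $\rho^1_k,\dots,\rho^n_k$. Apply the cut condition to $\{i\mid\rho^i_k>t\}$ for $t>p^\star_k$ and to $\{i\mid\rho^i_k<t\}$ for $t<p^\star_k$, and integrate over $t$. This gives
\[
\sum_iT^i=\frac Bd\sum_{\text{links }ij}|\rho^i-\rho^j|_1\ge(R+1)\sum_i|\rho^i-p^\star|_1 .
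\]
By \emph{c}, $(\rho^i_k-p^\star_k)\bar z^i_k\le0$ whenever $|\bar z^i_k|\ge R$. Since $\sum_i\bar z^i=0$,
\[
\sum_i\val{\rho^i}{\bar z^i}=\sum_{i,k}(\rho^i_k-p^\star_k)\bar z^i_k\le R\sum_i|\rho^i-p^\star|_1 .
\]
With \eqref{eq:income}, these two inequalities yield $\sum_i|\rho^i-p^\star|_1\le Cn\varepsilon$. Also $\val{\rho^i}{\bar z^i}\ge-C\varepsilon$, since $T^i\ge0$. Propositions \ref{prop:trunc} and \ref{prop:gap} complete the proof.
\end{proof}

Here $B$ may stay fixed, and the error vanishes with $\gamma$ and $\delta$. The cut condition is close to a physical requirement: a capacity of $R|A|$ is already needed to deliver $R$ units to each member of $A$.

\subsection{Walrasian allocations as equilibria}

\begin{proposition}\textbf{A converse}\label{prop:converse}\\
Assume $\eta\le1$. Let $(p^\star,z^\star)$ be a Walrasian equilibrium with $p^\star\in\mathcal P^L$, whose trades in goods result from flows $q^\star_{ij}\in\mathcal Q^L$ on the network. If $\mathcal P$ meets none of the intervals $(p^\star_k,p^\star_k+\tau]$, then $z^\star$ is the outcome of an offer equilibrium, under either price regime.
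\end{proposition}

\begin{proof}
Let each $i$ send the offers $(p^\star,q^\star_{ij})$, and accept everything at the information set thus reached. This purchase is optimal, because $z^{\star i}$ is his demand at $p^\star$ and any other purchase keeps him in his budget set. His reservation prices there are $p^\star$. Fix any beliefs allowed by Definition \ref{def:eq}, and complete the purchase strategies by part 1 of Proposition \ref{prop:exist}.

The proof of Proposition \ref{prop:stab} uses only the optimality of purchases. A deviating consumer can therefore sell good $k$ only at prices at most $p^\star_k+\tau$, hence at most $p^\star_k$. He buys at $p^\star$. His net trade stays in his Walrasian budget set, and he cannot gain.
\end{proof}

\section{Dense markets and rigid prices}\label{sec:dense}

Thin links and a large population do not suffice for the preceding results. The following construction uses a self-fulfilling fall in demand, an idea related to \cite{JRoberts}. Here the fall in demand deters price cuts, and it is transmitted through common partners.

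\begin{theorem}\textbf{Failure of competition under large overlap}\label{thm:dense}\\
For every $\kappa\in(0,1/2]$, there are constants $b,c,R$ with the following property. Let the network have no isolated consumer, and let its consumers be split into two classes such that any two linked consumers have at least $\kappa d$ common partners in each class. Suppose that $2\le B\le d$ and $1/d\in\mathcal Q$, and let $\mathcal P$ be any price menu of mesh at most $1$.

Then some quasilinear economy with two goods satisfying a--c has, under either price regime, a pure sequential equilibrium such that:
\begin{enumerate}
\item an allocation feasible on the network raises every utility by at least $\kappa^3/8$;
\item $\Gamma(p)\ge\kappa^3/8$ for every $p$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The economy.} Put $M=2/\kappa$ and $c=8M^2$, and choose $\beta\in\mathcal P\cap[4M^2-1,4M^2]$. Let
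\begin{align*}
w(x,y)&=(\beta-1)x+\beta y-\tfrac12(Mx+y)^2-\tfrac12x^2,\\
\tilde w(x,y)&=\max_{x',y'}\big\{w(x',y')-c(x'-x)^+-c(y'-y)^+\big\}.
\end{align*}
By Theorem \ref{app:conv}, $\tilde w$ is concave with Lipschitz gradient, and this gradient equals $\nabla w$ at the maximizer. The first-order conditions place the maximizer in the bounded set $\{\nabla w\in[0,c]^2\}$. They also show that each partial derivative of $\tilde w$ equals $0$ when its variable is large, and $c$ when it is very negative. On the box $[-2,2]\times[-1,1]$, the partial derivatives of $w$ are within $2M^2+M+3$ of $\beta$, hence in $[0,c]$. On that box, $\tilde w$ and $w$ therefore have the same values and gradients.

A consumer of class $k\in\{1,2\}$ exports good $k$ and imports the other good. Let $s_jd$ be the number of partners of $j$ in the opposite class, so that $\kappa\le s_j\le1$. His utility is
\[
u^j(z)=z_0+\tilde w(x,y),\qquad x=z_{\mathrm{export}}+s_j,\quad y=z_{\mathrm{import}}-s_j .
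\]
Assumptions \emph{a}--\emph{c} hold with constants that depend only on $\kappa$.

\emph{Strategies and beliefs.} Each consumer posts the prices $(\beta,\beta)$, offers $1/d$ units of his export to each partner of the opposite class, and offers nothing else. Call any other offer \emph{unexpected}. A consumer who receives an unexpected offer believes that its sender made unexpected offers to all his partners. Such an action exists for every unexpected offer, since the quantities on the other links can be changed. These beliefs are limits of Bayesian beliefs: give such actions probability $t$, give all other deviations probability $t^2$, and let $t\to0$.

We restrict the purchases of a consumer who has sent the prescribed offers. If he receives no unexpected offer, he accepts everything. If he receives exactly one, he buys nothing at a price above $\beta-1$. Complete the purchase strategies by part 1 of Proposition \ref{prop:exist}.

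\emph{The restrictions do not bind.} With no unexpected offer, accepting everything gives $x=y=0$. The marginal value of the import is then $\beta$, so this purchase is optimal.

Suppose that $j$ receives exactly one unexpected offer, from $i$. He believes that at least $\kappa d$ of his customers have also received exactly one, and will refuse his export at the price $\beta$. Whatever he buys, we then have $\kappa\le x\le2$ and $|y|\le1$, because $B/d\le1$. So $Mx+y\ge1$, and both marginal values are at most $\beta-1$. Dropping all purchases at higher prices cannot lower his utility.

\emph{No deviation in offers is profitable.} Value the trades of $i$ at his equilibrium marginal rates, which are $\beta-1$ for his export and $\beta$ for his import. His purchases contribute zero. A prescribed offer to the opposite class contributes $1/d$. An unexpected offer is accepted only at prices at most $\beta-1$, and contributes at most zero. The total is thus at most its equilibrium value $s_i$. By concavity, no deviation raises his utility.

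\emph{Inefficiency.} Multiply all equilibrium flows by $1+t$, with $t=M^{-2}$, and keep net money transfers at zero. The resulting allocation $\hat z$ is feasible on the network, since $B\ge2$. Consumer $j$ gains
\[
w(-ts_j,ts_j)=ts_j-\tfrac12t^2s_j^2\big((M-1)^2+1\big)\ge\tfrac12ts_j\ge\kappa^3/8 .
\]
By quasilinearity, $v^j(p)\ge u^j(\hat z^j)-\val p{\hat z^j}$. Averaging over $j$ proves part 2.
\end{proof}

The complete network with an even number $n\ge10$ of consumers and $d=n-1$ satisfies the hypothesis with $\kappa=1/3$. Every seller would like to sell more at the going price and is free to cut it, yet none does. Place the same consumers on a network satisfying the hypotheses of Theorem \ref{thm:main}, with the same large total capacity $B$, and all equilibria become approximately Walrasian. For random networks, the two theorems locate the threshold.

\begin{corollary}\textbf{The density threshold}\label{cor:random}\\
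Link each pair of consumers independently with probability $\alpha_n$, where $n\alpha_n/\log n\to\infty$. Let $d$ be the largest degree, and assume seller prices. The following hold with probability tending to one.
\begin{enumerate}
\item If $\alpha_n\to0$, $B_n\to\infty$ slowly enough and $\delta_n\le B_n^{-5}$, then every offer equilibrium of every economy satisfying a--c with given $L,b,c,R$ has $\Gamma(p^\star)\le CB_n^{-1/3}$ for some $p^\star$.
\item If $\alpha_n\ge\alpha>0$, then the network satisfies the hypothesis of Theorem \ref{thm:dense} with $\kappa=\alpha^2/3$. For the capacities and menus allowed there, some economy has an equilibrium whose gap stays bounded away from zero.
\end{enumerate}
\end{corollary}

\begin{proof}
1. Chernoff bounds give $d=(1+o(1))n\alpha_n$. With a union bound over the $4^n$ pairs of sets, they also give $e(A,A')\ge\alpha_n|A||A'|-o(n^2\alpha_n)$ uniformly. The network thus consists of one $(1/2,o(1))$-linked region. For fixed $t>0$, two given consumers have $tn\alpha_n$ or more common partners with probability at most $(\mathrm e\,\alpha_n/t)^{tn\alpha_n}=o(n^{-2})$. Hence $\gamma\to0$ in probability, and Theorem \ref{thm:main} applies when $B_n$ grows slowly enough.

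2. Fix a split into two classes whose sizes differ by at most one. By Chernoff bounds, every pair has at least $n\alpha^2/3\ge\kappa d$ common partners in each class.
\end{proof}

\section{Conclusion}

We have let sellers anticipate their buyers in a network of bilateral offers, with smooth concave utilities, valued money and bounded needs. Three conclusions follow.

\begin{itemize}
\item \textbf{One round of private offers can replace the auctioneer.} With large total capacities, sufficiently small overlap, a fine price menu and boundedly many well-linked regions, every equilibrium is approximately Walrasian. No selection among equilibria is required.

\item \textbf{The middleman imperfection need not survive competition.} Under the same conditions, realized trades almost balance on average at one price vector, so intermediation yields almost no income per head. With personal prices, small overlap and a fine menu, only the capacities limit efficiency in the limit.

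\item \textbf{A market can be too densely connected.} When a seller's customers trade with one another, his deviation can coordinate their expectations. In some economies this sustains rigid prices and excess supply at every market size.
\end{itemize}

The results have limits. They concern equilibrium play and do not describe how it is learned. They require links that are individually thin, and they allow overdrafts and shortages at a penalty. We have not optimized the exponents. We also leave open the weakest connectivity condition under seller prices, and the case of networks with large overlap but no triangles, such as complete bipartite networks.

\appendix
\section{Appendix: standard results}

\begin{theorem}\textbf{Smooth concave functions} \cite[Theorem 5.8]{Beck}\label{app:smooth}\\
Let $F$ be concave on a Euclidean space, with $b$-Lipschitz gradient. For all $z$ and $z'$,
\[
\frac1{2b}|\nabla F(z')-\nabla F(z)|^2\le F(z)+\nabla F(z)\cdot(z'-z)-F(z')\le\frac b2|z'-z|^2 .
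\]
\end{theorem}

\begin{theorem}\textbf{Supremal convolution} \cite[Theorem 5.30]{Beck}\label{app:conv}\\
Let $F$ be as above, and let $H$ be proper, concave and upper semicontinuous, with values in $[-\infty,\infty)$. Suppose that $G(z)=\max_y\{F(y)+H(z-y)\}$ is finite and attained for every $z$. Then $G$ is concave with $b$-Lipschitz gradient, and $\nabla G(z)=\nabla F(y)$ at any maximizer $y$.
\end{theorem}

\begin{theorem}\textbf{Equilibria of concave games} \cite{Debreu}\label{app:nash}\\
A game with finitely many players has a pure Nash equilibrium if the strategy sets are non-empty compact convex subsets of Euclidean spaces, and each payoff is continuous and is concave in the player's own strategy.
\end{theorem}

\end{document}
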